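# The $K$-User, $K$-Antenna Broadcast Channel with Intermittent Feedback: Exact Degrees of Freedom for Exchangeable Feedback Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed channel state information (CSI) greatly increases the degrees of freedom (DoF) of a multi-antenna downlink, provided that the reports needed by the transmitter arrive. We study the i.i.d. Rayleigh broadcast channel with $K$ single-antenna users when reports are erased at random, independently over time. The transmitter has at least $K$ antennas, and the receivers know the channel vectors that reached it. If the feedback links are exchangeable with delivery probability $p$, we determine the DoF region for every $K$, and the capacity region at power $P$ to within $O(\log\log P)$ bits. The sum DoF is $K/\sum_{k=0}^{K-1}(1+kp)^{-1}$. We obtain the corresponding characterization for $K\le3$ under every joint law of the links. For independent links of unequal reliability and any $K$, we find the symmetric DoF exactly and the DoF region to within a factor $\pi^2/6$. All these results involve only the marginal delivery probabilities. A four-user example shows that the marginals do not determine the region in general.

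**Index Terms.** MISO broadcast channel, intermittent feedback, delayed CSI, degrees of freedom, approximate capacity.

## I. Introduction

A multi-antenna transmitter needs CSI to serve several users at once. Maddah-Ali and Tse [2] showed that even outdated CSI raises the sum DoF of the $K$-user, $K$-antenna multiple-input single-output (MISO) broadcast channel (BC) from $1$ to $K/H_K$, where $H_K=1+\frac12+\dots+\frac1K$. Their scheme relies on specific users reporting specific slots. Real feedback links lose reports, and the transmitter must choose its signal before it knows which ones will be lost.

Vahid, Lin and Wang [1] formalized this situation as *intermittent feedback* for the two-user erasure BC. Their outer bound depends on the feedback only through the probability that both reports are lost, and they showed it to be tight in special cases. They also noted that continuous channels react very differently to a missing feedback link. We ask how much of the delayed-CSI gain survives intermittent feedback in the $K$-user MISO BC, where that gain grows without bound in $K$.

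Let $p_k$ be the probability that a report of user $k$ arrives. Our results concern the inequalities
$$
d_1+\frac{d_2}{1+p_1}+\frac{d_3}{1+p_1+p_2}+\dots+\frac{d_K}{1+p_1+\dots+p_{K-1}}\le1, \tag{1}
$$
one for each ordering of the users. We make three contributions.

1. We prove (1) for all codes, linear or not, when the links are independent, when they are exchangeable, and when $K\le3$.
2. With at least $K$ antennas, and with the delivered channel vectors known to the receivers, we achieve the whole region (1) for exchangeable links and for $K\le3$. For any other law we achieve its equal-rate points, and the whole region scaled by $6/\pi^2$.
3. We give four correlated links with equal marginals for which (1) can be violated.

The converse starts from an idea in [1]: channels that the transmitter never learns may be coupled at will. For the MISO BC this step alone is loose. We combine it with the aligned-image-sets bound of Davoodi and Jafar [3], which we use to exchange each user's own antenna for one common antenna that never reports. This produces nested virtual receivers with random numbers of antennas. Statistical equivalence of antennas, as in [2], [4], then reduces the converse to an inequality about the number of delivered reports.

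The protocol has one phase per subset of users, as in [2]. It uses quantized side information and joint decoding, as He, Yang and Piantanida [5] do for perfect feedback. We analyze it with the cut-counting method of Avestimehr, Diggavi and Tse [6].

The closest MISO results assume that the feedback pattern is known in advance. Tandon *et al.* [7] solved the two-user symmetric alternating-CSI problem. Rassouli, Hao and Clerckx [8] gave $K$-user outer bounds, showed them to be tight for some patterns, and proved that the joint pattern matters for $K\ge3$ when instantaneous CSI is also allowed. With a fraction $p$ of delayed CSI per user, their bounds limit the sum DoF to $\min\{K/H_K,\,1+(K-1)p\}$. For fixed $p>0$ and large $K$, this shows no loss relative to perfect feedback, whereas the value for exchangeable intermittent links is $(1+o(1))\,pK/\ln K$. Lashgari, Tandon and Avestimehr [9] studied linear codes when each user has a fixed type of CSI. Their configurations without instantaneous CSI correspond to $p_k\in\{0,1\}$.

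Section II gives the model and Section III states the results. Sections IV–VII contain the proofs, and Section VIII concludes.

## II. Problem Formulation

A transmitter with $M$ antennas sends independent uniform messages $W_1,\dots,W_K$, of rates $R_1,\dots,R_K$, over $n$ slots. Receiver $k\in[K]=\{1,\dots,K\}$ observes
$$
Y_k[t]=\mathbf g_k[t]X[t]+Z_k[t].
$$
The row vectors $\mathbf g_k[t]\sim\mathcal{CN}(0,I_M)$ and the noises $Z_k[t]\sim\mathcal{CN}(0,1)$ are all independent. The input satisfies $\frac1n\sum_t\mathbb E\|X[t]\|^2\le P$, where $P\ge1$.

After slot $t$, receiver $k$ reports $(\mathbf g_k[t],Y_k[t])$. The report arrives if $F_k[t]=1$ and is erased if $F_k[t]=0$. The vectors $F[t]$ are i.i.d. copies of a vector $F=(F_1,\dots,F_K)$, independent of the messages, channels and noises. We put $p_k=\Pr(F_k=1)$. The links are *exchangeable* if the law of $F$ is invariant under permutations of the users. Examples are i.i.d. links, links that all fail together, and a uniformly random set of working links of fixed size.

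The encoder has the form
$$
X[t]=\mathrm{enc}_t\Big(W_1,\dots,W_K,\ F^{t-1},\ \big(F_k[s]\mathbf g_k[s],\,F_k[s]Y_k[s]\big)_{k\in[K],\,s<t}\Big).
$$
Receiver $k$ decodes from $Y_k^n$, $\mathbf g_k^n$, $F^n$ and the delivered channel vectors $(F_j[t]\mathbf g_j[t])_{j,t}$.

The capacity region $\mathcal C(P)$ is the closure of the set of rate tuples achievable with vanishing error probability. The DoF region $\mathcal D$ is the closure of the set of limits $\lim_{P\to\infty}R(P)/\log P$ with $R(P)\in\mathcal C(P)$. We write $\log$ for the binary logarithm and $h$ for differential entropy.

For achievability we need the antenna condition
$$
M\ \ge\ 1+\sum_{j\ne i}F_j\quad\text{almost surely, for every } i. \tag{2}
$$
It always holds when $M\ge K$.

**Remark 2.1 (Information at the terminals).** As in [1], receivers do not encode or repeat their reports. The protocol uses only the reported channel vectors, not the reported outputs. The converse remains valid if the receivers know all channel vectors, as in [2]. Indeed, given $F^n$, the undelivered vectors of the other users are independent of the messages and of everything else that receiver $k$ observes.

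## III. Statement of the Main Results

For a permutation $\sigma$ of $[K]$, define
$$
m_k^\sigma=1+\sum_{j<k}F_{\sigma(j)},\qquad \beta_k^\sigma=\mathbb E\,m_k^\sigma=1+\sum_{j<k}p_{\sigma(j)}.
$$
For $d\in\mathbb R_+^K$, let
$$
T(d)=\max_\sigma\sum_{k=1}^K\frac{d_{\sigma(k)}}{\beta_k^\sigma},\qquad \mathcal D^\star=\{d\in\mathbb R_+^K:\ T(d)\le1\}.
$$
Thus $\mathcal D^\star$ is the region described by (1).

**Theorem 3.1 (Outer bound).** *Suppose that the links are independent, or that they are exchangeable, or that $K\le3$. Then, for any $M$, every $R\in\mathcal C(P)$ satisfies*
$$
T(R)\le\log(1+P)+K\Delta,\qquad \Delta=\log\big(4(M+2)(1+\ln(1+P))\big).
$$
*In particular, $\mathcal D\subseteq\mathcal D^\star$.*

**Theorem 3.2 (DoF region and approximate capacity).** *Assume (2). Then $\mathcal D=\mathcal D^\star$ when*

1. *the links are exchangeable and $K$ is arbitrary, or*
2. *$K\le3$ and the law of $F$ is arbitrary.*

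*In both cases there is a constant $c=c(K,M)$ such that $((R_k-c)^+)_{k\in[K]}\in\mathcal C(P)$ whenever $R\ge0$ and $T(R)\le\log P$.*

Since $R_k\le T(R)$ for every $k$, the two theorems determine $\mathcal C(P)$ in these cases to within $O(\log\log P)$ bits per user, for fixed $K$ and $M$. In Case 1, with $p_k=p$, averaging (1) over all orderings shows that the equal-rate point maximizes the sum. Hence
$$
d_{\rm sum}=\frac{K}{1+\frac1{1+p}+\frac1{1+2p}+\dots+\frac1{1+(K-1)p}}. \tag{3}
$$
At $p=1$ this is the result of [2].

**Remark 3.1 (The cost of not knowing the pattern).** For two users with $p=1/3$, a pattern known in advance gives the full sum DoF $4/3$ [7], while (3) gives $8/7$. For three users with $p=1/2$, a suitable known pattern gives the full $18/11$ [8], while (3) gives $18/13$. For every $K\ge2$, (3) is strictly increasing in $p$.

**Remark 3.2 (Comparison with the erasure BC).** Take $K=M=2$ and $p=1/2$. If exactly one report arrives in each slot, the bound of [1] is the perfect-feedback region of the erasure BC. If the two links fail together, that bound is in general smaller. In the MISO BC, both laws have the same DoF region, with sum DoF $6/5$.

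We next allow unequal reliabilities for any $K$. Call $d$ *ordered* if the users can be numbered so that
$$
d_i\ge d_j\quad\text{and}\quad d_ip_j\ge d_jp_i\qquad\text{for all } i<j. \tag{4}
$$
This plays the role of Wang's one-sided fairness condition for erasure BCs [10].

**Theorem 3.3 (Inner bound for every law).** *Assume (2). For every law of $F$, the region $\mathcal D$ contains all ordered points of $\mathcal D^\star$, and it contains $\frac6{\pi^2}\mathcal D^\star$. Consequently, for independent links,*
$$
\tfrac{6}{\pi^2}\,\mathcal D^\star\subseteq\mathcal D\subseteq\mathcal D^\star,
$$
*and, numbering them so that $p_1\le\dots\le p_K$, the largest DoF that all users can have simultaneously is*
$$
d_{\rm sym}=\Big(\sum_{k=1}^K\frac1{1+p_1+\dots+p_{k-1}}\Big)^{-1}.
$$

When all $p_k$ are equal, every point is ordered. So for $M\ge K$, exchangeable laws have the smallest DoF region among all laws with a given common marginal. Other laws can be strictly better.

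**Theorem 3.4 (The joint law matters for four users).** *Let $K=M=4$ and $F=(B,B,1-B,1-B)$, where $B$ is a fair bit. Then $\mathcal D$ contains $\mathcal D^\star$ and also the point*
$$
\tfrac1{59}(30,30,12,8)\notin\mathcal D^\star.
$$
*Hence $\mathcal D$ is strictly larger than for independent links with the same marginals.*

## IV. Proof of Theorem 3.1: Outer Bounds

The hypotheses are invariant under renumbering, so we take $\sigma$ to be the identity and drop it from the notation. Fix a sequence of codes of rates $R$ with vanishing error probability.

**Step 1: A common silent antenna.** Introduce an independent virtual user $0$, with output $Y_0[t]=\mathbf g_0[t]X[t]+Z_0[t]$, who never reports. Define
$$
(\tilde{\mathbf g}_k[t],\tilde Y_k[t])=\begin{cases}(\mathbf g_k[t],Y_k[t]),&F_k[t]=1,\\ (\mathbf g_0[t],Y_0[t]),&F_k[t]=0.\end{cases}
$$
Given $F^n$, the input $X^n$ is a function of the messages and of the pairs $(\mathbf g_j[t],Z_j[t])$ with $F_j[t]=1$. All other pairs are i.i.d. and independent of these. The substitution therefore preserves the joint law of $W_k$ and the observations of decoder $k$, and hence its error probability.

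Let $\Omega=(F^n,\mathbf g_0^n,\dots,\mathbf g_K^n)$ and $W^k=(W_1,\dots,W_k)$. Put
$$
A_k[t]=(Y_j[t]:\ 1\le j<k,\ F_j[t]=1),
$$
$$
U_k[t]=(A_k[t],\tilde Y_k[t]),\qquad V_k[t]=(A_k[t],Y_0[t]),
$$
where $A_k$ and $V_k$ are also defined for $k=K+1$. The vectors $U_k[t]$ and $V_k[t]$ have the same number of entries, distributed as $m_k$. Moreover, $U_k[t]$ is a subvector of $V_{k+1}[t]$.

By Fano's inequality, with $\epsilon_n\to0$,
$$
n(R_k-\epsilon_n)\le h(U_k^n\mid W^{k-1},\Omega)-h(U_k^n\mid W^k,\Omega). \tag{5}
$$
Joint entropies of outputs, given $\Omega$ and any set of messages, are finite. To see this, apply the chain rule over time: each term lies between the entropy of the fresh noise and a Gaussian upper bound. The conditional entropies below are differences of such quantities.

**Step 2: Exchanging a reported antenna for the silent one.** The next claim is a form of the aligned-image-sets bound [3]. We give a direct proof that covers output feedback and yields an explicit constant.

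**Claim 4.1.** $h(U_k^n\mid W^{k-1},\Omega)\le h(V_k^n\mid W^{k-1},\Omega)+n\Delta$.

*Proof.* The two sequences differ only on $\mathcal T=\{t:F_k[t]=1\}$. Write
$$
Y=(Y_k[t])_{t\in\mathcal T},\qquad Y'=(Y_0[t])_{t\in\mathcal T},\qquad G=(\mathbf g_0[t])_{t\in\mathcal T}.
$$
Let $C$ consist of $W^{k-1}$, $A_k^n$, $(Y_0[t])_{t\notin\mathcal T}$, and all of $\Omega$ except $G$. Given $F^n$, the variables $(\mathbf g_0[t],Z_0[t])_{t\in\mathcal T}$ are independent of $(C,X^n,Y)$. By the chain rule, the difference to be bounded equals $h(Y\mid C)-h(Y'\mid G,C)$.

Fix a value of $C$ and work under the conditional law. Then $\mathcal T$ and the vectors $\mathbf g_t=\mathbf g_k[t]$ are constants. Write $X_t=X[t]$ and $Z_t=Z_k[t]$, and let $\bar X$ be an independent copy of $X=(X_t)_{t\in\mathcal T}$. Products and sums run over $\mathcal T$.

Let $\varphi(z)=\pi^{-1}e^{-|z|^2}$. The density of $Y'$ given $G$ is $\mathbb E_{\bar X}\prod_t\varphi(y'_t-\mathbf g_0[t]\bar X_t)$. For a fixed vector $x$,
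$$
\mathbb E\,\varphi(\mathbf g_0[t]x+Z_0[t])=\frac1{\pi(2+\|x\|^2)}.
$$
Applying Jensen's inequality to the channel and noise of user $0$, for fixed $X$, gives
$$
h(Y'\mid G)\ge-\mathbb E\log\mathbb E_{\bar X}\prod_t\frac1{\pi(2+\|X_t-\bar X_t\|^2)}. \tag{6}
$$

Put $c_t=1+\|\mathbf g_t\|^2+|Z_t|^2$. Since $Y_t-\mathbf g_t\bar X_t=\mathbf g_t(X_t-\bar X_t)+Z_t$, the Cauchy–Schwarz inequality yields
$$
1+|Y_t-\mathbf g_t\bar X_t|^2\le c_t\,(2+\|X_t-\bar X_t\|^2).
$$
This holds pointwise, so dependence between $X$ and the noises $Z_t$ is harmless. Define
$$
\psi(y)=\mathbb E_{\bar X}\prod_t\frac1{\pi(1+|y_t-\mathbf g_t\bar X_t|^2)}.
$$
Then (6) implies
$$
h(Y'\mid G)\ge-\mathbb E\log\psi(Y)-\sum_t\mathbb E\log c_t. \tag{7}
$$

We now turn $\psi$ into a sub-probability density. Let $\Lambda=1+P$ and $L=2(1+\ln\Lambda)$. For any $v\in\mathbb C$, splitting the plane according to which of $|y|$ and $|y-v|$ is smaller gives
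$$
\int_{\mathbb C}\frac{dy}{\pi(1+|y-v|^2)(1+|y|^2/\Lambda)}\le2\int_0^\infty\frac{ds}{(1+s)(1+s/\Lambda)}=\frac{2\Lambda\ln\Lambda}{\Lambda-1}\le L.
$$
Hence $\psi(y)\prod_t[L(1+|y_t|^2/\Lambda)]^{-1}$ has integral at most one. Gibbs' inequality and (7) give
$$
h(Y)-h(Y'\mid G)\le\sum_{t\in\mathcal T}\mathbb E\Big[\log c_t+\log L+\log\big(1+|Y_t|^2/\Lambda\big)\Big].
$$

The summands are nonnegative, so we may extend the sum to all $n$ slots and then average over $C$. Unconditionally, $\mathbb Ec_t=M+2$. Also $\frac1n\sum_t\mathbb E|Y_k[t]|^2\le\Lambda$, because $\mathbf g_k[t]$ is independent of $X[t]$. By Jensen's inequality, the total is at most $n\log(2L(M+2))=n\Delta$. ∎

**Step 3: Counting antennas.** Let $\Gamma_{k,t}=(W^{k-1},V_k^{t-1},\Omega^{t-1})$. Take fresh independent copies $(\mathbf b_l,\xi_l)$, $l\in[K]$, of a channel vector and a noise, and write $\mathbf b=(\mathbf b_1,\dots,\mathbf b_K)$. For $0\le r\le K$, define
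$$
\phi_k(r)=\frac1n\sum_{t=1}^n h\big((\mathbf b_lX[t]+\xi_l)_{l\le r}\,\big|\,\Gamma_{k,t},\mathbf b\big)-r\log(\pi e).
$$
Then $\phi_k(0)=0$. The function $\phi_k$ is nondecreasing, since each new output contributes at least the entropy of its noise. It is concave, since the outputs are exchangeable and conditioning reduces entropy. The power constraint gives $\phi_1(1)\le\log(1+P)$.

The vector $F[t]$ and the channels and noises of slot $t$ are independent of $(X[t],\Gamma_{k,t})$. This is where we use the unpredictability of the feedback. Later entries of $\Omega$ are independent of everything up to slot $t$. The chain rule therefore gives
$$
\tfrac1n h(V_k^n\mid W^{k-1},\Omega)=\mathbb E\,\phi_k(m_k)+\beta_k\log(\pi e).
$$
Since $U_k^{t-1}$ is part of $V_{k+1}^{t-1}$, the same reasoning gives
$$
\tfrac1n h(U_k^n\mid W^k,\Omega)\ge\tfrac1n\sum_t h(U_k[t]\mid V_{k+1}^{t-1},W^k,\Omega)=\mathbb E\,\phi_{k+1}(m_k)+\beta_k\log(\pi e).
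$$
Combining these with (5) and Claim 4.1, we obtain, for every law of $F$,
$$
R_k-\epsilon_n-\Delta\le\mathbb E\,\phi_k(m_k)-\mathbb E\,\phi_{k+1}(m_k). \tag{8}
$$

**Claim 4.2.** *Under any of the hypotheses of Theorem 3.1, if $\phi$ is concave and nondecreasing on $\{0,\dots,K\}$ with $\phi(0)=0$, then $\mathbb E\,\phi(m_k)/\beta_k$ is nonincreasing in $k\in[K]$.*

*Proof.* Such a $\phi$ is a nonnegative combination of the functions $\min(\cdot,s)$, $s\in[K]$. Fix $s$ and put $e_k=\mathbb E(m_k-s)^+$. Since $\mathbb E\min(m_k,s)=\beta_k-e_k$, we must show that $e_k/\beta_k$ is nondecreasing. We have
$$
e_{k+1}-e_k=\Pr(F_k=1,\ m_k\ge s),\qquad\beta_{k+1}-\beta_k=p_k.
$$
The required inequality is thus
$$
p_ke_k\le\beta_k\Pr(F_k=1,\ m_k\ge s),\qquad k<K. \tag{9}
$$

*Independent links.* On the event $\{m_k\ge s\}$, let $J\le k$ be the first index with $m_J=s$. The event $\{J=j\}$ depends only on $F_1,\dots,F_{j-1}$. On this event, $m_k-s=F_j+\dots+F_{k-1}$, whose conditional mean is at most $\beta_k$. So $e_k\le\beta_k\Pr(m_k\ge s)$. Multiplying by $p_k$ gives (9).

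*Exchangeable links.* Here $p_k=p$, and
$$
\Pr(F_{k+1}=1,\ m_{k+1}\ge s)\ge\Pr(F_{k+1}=1,\ m_k\ge s)=\Pr(F_k=1,\ m_k\ge s).
$$
So the increments of $e_k$ are nondecreasing. As $e_1=0$, it follows that $e_k\le(k-1)(e_{k+1}-e_k)$. Since $p(k-1)\le\beta_k$, this gives (9).

*At most three users.* For $s=1$, the ratio $\mathbb E\min(m_k,s)/\beta_k$ equals $1/\beta_k$. For $s\ge2$, it equals $1$ when $k\le2$ and is at most $1$ when $k=3$. ∎

Divide (8) by $\beta_k$ and sum over $k$:
$$
\sum_{k=1}^K\frac{R_k-\epsilon_n-\Delta}{\beta_k}\le\phi_1(1)+\sum_{k=2}^K\Big[\frac{\mathbb E\,\phi_k(m_k)}{\beta_k}-\frac{\mathbb E\,\phi_k(m_{k-1})}{\beta_{k-1}}\Big]-\frac{\mathbb E\,\phi_{K+1}(m_K)}{\beta_K}.
$$
Each bracket is nonpositive by Claim 4.2, and $\phi_{K+1}\ge0$. The right side is therefore at most $\log(1+P)$. Letting $n\to\infty$ and using $\beta_k\ge1$ proves Theorem 3.1. ∎

## V. Proof of Theorem 3.2: Transmission Protocol

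We assume (2) and describe a protocol that also serves for Theorems 3.3 and 3.4.

**Two estimates.** Put $P'=P/(4M)$, and let $x_1,x_2,\dots$ be independent $\mathcal{CN}(0,P'I)$ vectors. For fixed matrices $H_t$, vectors $y_t$ and $\rho\ge0$,
$$
\Pr\Big(\sum_t\|H_tx_t-y_t\|^2\le\rho\Big)\le e^{\rho}\prod_t\det(I+P'H_tH_t^\dagger)^{-1}. \tag{10}
$$
This follows from Markov's inequality and the Gaussian integral $\mathbb Ee^{-\|Hx-y\|^2}\le\det(I+P'HH^\dagger)^{-1}$.

Let $\mathbb G$ denote the Gaussian integers. For $y\in\mathbb C^m$ and $s>0$,
$$
\#\{z\in\mathbb G^m:\|z-y\|^2\le s\rho\}\le e^\rho\sum_{z\in\mathbb G^m}e^{-\|z-y\|^2/s}\le e^\rho(1+\sqrt{\pi s})^{2m}. \tag{11}
$$
The last step bounds each one-dimensional sum by the maximum of the summand plus its integral.

**Inputs.** The protocol delivers finitely many *items*. An item $a$ is a discrete random variable known to the transmitter before the protocol starts. It is attached to a nonempty set $S_a\subseteq[K]$. Each receiver $i\in S_a$ starts with a list of at most $2^{nr_{a,i}}$ candidates, which contains the item with probability tending to one. A private message $W_i$ is an item with $S_a=\{i\}$ and $r_{a,i}=R_i$.

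**Phases.** There is one phase for each nonempty $S\subseteq[K]$, in order of increasing $|S|$. Phase $S$ lasts $n_S=\lceil n\tau_S\rceil$ slots, where $\tau_S\ge0$. We put $\tau=\sum_S\tau_S$.

After phase $S$, the transmitter computes, for each $j\notin S$,
$$
Q_{S,j}=\big(\lfloor\mathbf g_j[t]X[t]\rceil:\ t\text{ in phase }S,\ F_j[t]=1\big),
$$
where $\lfloor\cdot\rceil$ rounds to the nearest point of $\mathbb G$. This is the part of what user $j$ overheard that the transmitter can reconstruct. With $Q_{\emptyset,j}$ empty, the *label* of phase $S$ is
$$
u_S=\big(\text{the items attached to }S,\ \ (Q_{S\setminus\{j\},j})_{j\in S}\big).
$$
For every $S$ and each of the countably many possible labels $u$, draw an independent codeword $x_S(u)$ of $n_S$ i.i.d. $\mathcal{CN}(0,P'I_M)$ vectors. In phase $S$ the transmitter sends $x_S(u_S)$.

**Decoding.** For each nonempty $S\not\ni i$, receiver $i$ lists the candidates for $Q_{S,i}$ that lie within squared distance $5n_S$ of its own outputs in the relevant slots. By (11), there are $2^{O(n_S)}$ of them, uniformly in $P$.

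A *hypothesis* of receiver $i$ consists of one entry from each of these lists and one entry from each of its item lists. A hypothesis determines labels $\hat u_S$ for all $S\ni i$, by induction on $|S|$. The component $Q_{S\setminus\{i\},i}$ is read from the hypothesis. For $j\ne i$, the component $Q_{S\setminus\{j\},j}$ is computed from the codeword with label $\hat u_{S\setminus\{j\}}$ and the delivered channel vectors.

The hypothesis is *accepted* if
$$
\sum_{t\text{ in phase }S}\big|Y_i[t]-\mathbf g_i[t]\,x_S(\hat u_S)[t]\big|^2\le2n_S\qquad\text{for all }S\ni i. \tag{12}
$$
The receiver reads its estimates from any accepted hypothesis.

**Achievable rates.** For a family $\mathcal A$ of sets containing $i$, put
$$
J_{\mathcal A}(S)=\{j\notin S:\ S\cup\{j\}\notin\mathcal A\},\qquad \mathrm{cap}(\mathcal A)=\sum_{S\in\mathcal A}\tau_S\Big(1+\sum_{j\in J_{\mathcal A}(S)}p_j\Big).
$$
This is a cut capacity in the following network. Each set $S\ni i$ is a node. It has an arc of capacity $\tau_S$ to a sink, and an arc of capacity $p_j\tau_S$ to $S\cup\{j\}$ for each $j\notin S$.

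**Claim 5.1.** *There is a constant $c_0=c_0(K,M)$ such that receiver $i\in S_a$ recovers item $a$ with probability tending to one, provided that*
$$
\sum_{a':\,S_{a'}\in\mathcal A}r_{a',i}<\mathrm{cap}(\mathcal A)\log P-c_0\tau \tag{13}
$$
*for every family $\mathcal A$ of sets containing $i$ with $S_a\in\mathcal A$.*

*Proof.* In this proof, the implied constants depend only on $K$ and $M$. With probability tending to one, the noise energy of receiver $i$ in every phase $S$ is at most $2n_S$. Each rounding error has squared modulus at most $1/2$. Hence, with probability tending to one, all true values are on the lists and the true hypothesis is accepted.

Condition on the items, the initial lists, the channels, the feedback states, the noises and the transmitted codewords. This fixes the set of hypotheses. Each label $u_S$ is determined before codebook $S$ is used, so the codewords $x_S(u)$ with $u\ne u_S$ remain independent and Gaussian.

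The *pattern* of a hypothesis is $\{S\ni i:\hat u_S\ne u_S\}$. If the hypothesis is wrong about item $a$, its pattern contains $S_a$. Fix a family $\mathcal A\ni S_a$. A hypothesis with pattern $\mathcal A$ must be correct on every item attached to a set outside $\mathcal A$. The logarithm of the number of hypotheses that are correct on those items is at most
$$
n\sum_{a':\,S_{a'}\in\mathcal A}r_{a',i}+O(n\tau+1). \tag{14}
$$

Fix one such hypothesis and expose the codebooks in phase order. The label $\hat u_S$ is determined before codebook $S$ is exposed. If $\hat u_S\ne u_S$, then $\hat x=x_S(\hat u_S)$ is a fresh Gaussian codeword.

For the hypothesis to be accepted with pattern $\mathcal A$, each $S\in\mathcal A$ must have $\hat u_S\neq u_S$, and $\hat x$ must satisfy (12). Moreover, $\hat x$ must reproduce $Q_{S,j}$ for each $j\in J_{\mathcal A}(S)$, because $\hat u_{S\cup\{j\}}=u_{S\cup\{j\}}$. This forces $|\mathbf g_j[t](\hat x[t]-X[t])|^2\le2$ whenever $F_j[t]=1$.

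Let $H_t$ have as rows $\mathbf g_i[t]$ and those $\mathbf g_j[t]$ with $j\in J_{\mathcal A}(S)$ and $F_j[t]=1$. Applying (10) successively, the probability of acceptance with pattern $\mathcal A$ is at most
$$
\prod_{S\in\mathcal A}\ e^{2Kn_S}\prod_{t\text{ in phase }S}\det(I+P'H_tH_t^\dagger)^{-1}. \tag{15}
$$

By (2), $H_t$ has at most $M$ rows, so $\log\det(H_tH_t^\dagger)$ is integrable. The mean number of rows is $1+\sum_{j\in J_{\mathcal A}(S)}p_j$. Use $\det(I+P'HH^\dagger)\ge\det(P'HH^\dagger)$ and the law of large numbers. Outside a set of channel and feedback realizations of vanishing probability, the logarithm of (15) is at most
$$
-n\,\mathrm{cap}(\mathcal A)\log P+O(n\tau+1)
$$
for each of the finitely many families $\mathcal A$. Together with (14), the union bound proves the claim. ∎

Averaged over the codebooks, the transmit power is $P/4$. By Markov's inequality, some fixed choice of codebooks has power at most $P$ and vanishing error probability.

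Say that $(\tau_S)$ *supports* $d$ if $\mathrm{cap}(\mathcal A)\ge d_i$ for every $i$ and every family $\mathcal A$ of sets containing $i$ with $\{i\}\in\mathcal A$. If in addition $\tau\le1$, Claim 5.1 shows that the rates $(d_i\log P-c_0-1)^+$ are achievable. Users of rate zero need not decode. In view of Theorem 3.1, it remains to find supporting phase lengths with $\tau\le T(d)$.

**Choosing the phase lengths.** Consider a continuous-time Markov chain on sets. It starts at a nonempty set $E$, adds each missing user $j$ at rate $p_j$, and is killed at rate $1$. With $q_j(s)=1-e^{-p_js}$, its expected time in $S\supseteq E$ is
$$
f_E(S)=\int_0^\infty e^{-s}\prod_{j\in S\setminus E}q_j(s)\prod_{j\notin S}(1-q_j(s))\,ds. \tag{16}
$$
We set $f_E(S)=0$ if $S\not\supseteq E$, and write $f_i$ for $f_{\{i\}}$.

If $E\in\mathcal A$, the chain leaves $\mathcal A$ at least once, by a jump or by being killed. Computing the expected number of such exits gives
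$$
\sum_{S\in\mathcal A}f_E(S)\Big(1+\sum_{j\in J_{\mathcal A}(S)}p_j\Big)\ge1. \tag{17}
$$
Therefore the choice
$$
\tau_S=\max_{i\in S}d_if_i(S) \tag{18}
$$
always supports $d$. Summing (16) over the sets whose least element is $i$ gives
$$
\sum_{S:\,\min S=i}f_i(S)=\int_0^\infty e^{-\beta_is}\,ds=\frac1{\beta_i},\qquad\beta_i=1+\sum_{j<i}p_j. \tag{19}
$$

**Case 1.** All $p_j$ are equal, so $f_i(S)$ is the same for all $i\in S$. Number the users so that $d_1\ge\dots\ge d_K$. The maximum in (18) is then attained at $i=\min S$. By (19), $\tau=\sum_id_i/\beta_i\le T(d)$.

**Case 2.** Let $K=3$. The case $K=2$ is obtained from the formulas below by setting $d_3=p_3=0$, which gives length zero to every phase containing user 3. The case $K=1$ falls under Case 1. For $\{i,j,k\}=\{1,2,3\}$, choose
$$
\tau_i=\frac{d_i}{1+p_j+p_k},\qquad\tau_{ij}=\frac{\max(p_j\tau_i,\ p_i\tau_j)}{1+p_k},\qquad\tau_{123}=\max_i\sum_{j\ne i}(p_j\tau_i-\tau_{ij})^+.
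$$

We exhibit a flow of value $d_i$ in the network of receiver $i$. Node $\{i\}$ sends $\tau_i$ to the sink and $p_j\tau_i$ to each $\{i,j\}$. Node $\{i,j\}$ sends as much as it can to the sink and forwards the remainder to $\{1,2,3\}$. The remainder fits because
$$
(p_j\tau_i-\tau_{ij})^+\le p_k\tau_{ij}. \tag{20}
$$
The last node can pass on all its inflow, by the choice of $\tau_{123}$. Every cut is at least the value of a flow, so these lengths support $d$.

To bound $\tau$, we may assume that all $p_i>0$, since $\tau$ and $T(d)$ are continuous in the $p_i$. Put
$$
\nu_i=\sum_{j\ne i}(p_j\tau_i-\tau_{ij})=d_i-\tau_i-\tau_{ij}-\tau_{ik}.
$$
We show that $\tau_{123}\le\max_i\nu_i$. Number the users so that $\theta=\max_i\tau_i/p_i$ is attained at $i=1$. Then
$$
\nu_1=p_1p_2p_3\,\theta\Big(\frac1{1+p_2}+\frac1{1+p_3}\Big)\ge p_1p_2p_3\,\theta.
$$
By (20), every single term $(p_j\tau_i-\tau_{ij})^+$ is at most $p_1p_2p_3\theta\le\nu_1$. For a given $i$, the sum of its two terms equals $\nu_i$ if both are positive, and is at most $\nu_1$ otherwise. This proves the assertion.

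Let $i$ maximize $\nu_i$, and name the other two users so that $p_k\tau_j\ge p_j\tau_k$. Then
$$
\tau\le d_i+\tau_j+\tau_{jk}+\tau_k=d_i+\frac{d_j}{1+p_i}+\frac{d_k}{1+p_i+p_j}\le T(d).
$$
This proves Theorem 3.2. ∎

## VI. Proof of Theorem 3.3

We use the lengths (18). For distinct $i,j\in S$, the integrands of $f_i(S)$ and $f_j(S)$ differ in a single factor: the first contains $q_j(s)$ and the second contains $q_i(s)$.

**Ordered points.** Assume (4) and let $i<j$. We claim that $d_iq_j(s)\ge d_jq_i(s)$ for all $s$. If $p_i\le p_j$, this follows from $d_i\ge d_j$. If $p_i>p_j$, concavity of $p\mapsto1-e^{-ps}$ gives $q_j(s)\ge(p_j/p_i)q_i(s)$, and the claim follows from $d_ip_j\ge d_jp_i$.

The maximum in (18) is therefore attained at $\min S$. By (19), $\tau=\sum_id_i/\beta_i\le T(d)$, so every ordered point of $\mathcal D^\star$ is achievable.

An equal-rate point satisfies (4) when $p_1\le\dots\le p_K$. This numbering minimizes every $\beta_k^\sigma$, so it attains the maximum in $T$. Together with Theorem 3.1, this gives the formula for $d_{\rm sym}$.

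**Arbitrary points.** Put the users with $p_i=0$ first, and the others in decreasing order of $d_i/p_i$. Then $d_ip_j\ge d_jp_i$ for $i<j$. Let $w(s)=s/(1-e^{-s})$, which is increasing and at least one. Since $p_j(1-e^{-s})\le q_j(s)\le p_js$, we have, for $i<j$,
$$
d_jq_i(s)\le d_jp_is\le d_ip_js\le w(s)\,d_iq_j(s).
$$
Thus, with $i=\min S$, the length $\tau_S$ is at most $d_i$ times the integral for $f_i(S)$ with an extra factor $w(s)$. Summing as in (19) and using $\beta_i\ge1$,
$$
\tau\le\sum_id_i\int_0^\infty w(s)e^{-\beta_is}ds=\sum_i\frac{d_i}{\beta_i}\int_0^\infty w(s/\beta_i)e^{-s}ds\le T(d)\int_0^\infty\frac{s\,ds}{e^s-1}=\frac{\pi^2}6\,T(d).
$$
Hence $\frac6{\pi^2}\mathcal D^\star\subseteq\mathcal D$. For independent links, $\mathcal D\subseteq\mathcal D^\star$ is Theorem 3.1. ∎

## VII. Proof of Theorem 3.4: Correlated Links

Here all $p_k=1/2$, so $\mathcal D^\star\subseteq\mathcal D$ by Theorem 3.3. The stated point lies outside $\mathcal D^\star$, since
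$$
30+\frac{30}{3/2}+\frac{12}2+\frac8{5/2}=59.2>59.
$$

For this law Claim 4.2 fails, because $\mathbb E\min(m_3,2)/\beta_3=3/4$ while $\mathbb E\min(m_4,2)/\beta_4=4/5$. This suggests sending exactly two streams to user 4. We do so in a preliminary phase and superpose one stream for user 3.

**Phase 0.** This phase lasts $2n$ slots. Antennas 1 and 2 carry a codeword for $W_4$, which has $n(4\log P-c_1)$ bits. Antenna 3 carries a codeword for an additional message $W_3'$ of user 3, which has $n(\log P-c_1)$ bits. Antenna 4 is silent. Here $c_1$ is a sufficiently large constant, and the two codebooks are independent with i.i.d. $\mathcal{CN}(0,P')$ entries.

For $j=1,2,3$, let $Q_j$ be the string of rounded values $\lfloor\mathbf g_j[t]X[t]\rceil$ over the slots of Phase 0 with $F_j[t]=1$. With probability tending to one, it has length $n+o(n)$, squared norm at most $2nP$, and squared distance at most $10n$ from the corresponding outputs of receiver $j$. By (11), receiver $j$ has a list for $Q_j$ of exponent $O(1)$. Every other receiver has a list of exponent $\log P+O(1)$.

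**Delivery.** Run the protocol of Section V with the following items:

- private messages $W_1,W_2,W_3$, of $n\alpha_i\log P$ bits each, where $(\alpha_1,\alpha_2,\alpha_3)=(15,15,5)$;
- $Q_1$, attached to $\{1,3,4\}$;
- $Q_2$, attached to $\{2,3,4\}$;
- $Q_3$, attached to $\{3,4\}$.

Receivers 1, 2 and 3 must recover their private messages. Receiver 3 must also recover $Q_1,Q_2$, and receiver 4 must recover $Q_1,Q_2,Q_3$.

From (16), $f_i(S)$ equals $\frac25,\frac1{10},\frac1{15},\frac1{10}$ for $i\in S$ and $|S|=1,2,3,4$, respectively. With $\alpha_4=0$, take $\tau_S=\alpha_if_i(S)$ for $i=\min S$. By (19),
$$
\tau=15+10+2.5=27.5.
$$

Define the *load* of a receiver on $S$ as the sum of $\rho_af_{S_a}(S)$ over the items it must recover, where $\rho_a$ is the coefficient of $\log P$ in its list exponent. The loads of receivers 1 and 2 equal $\tau_S$ on the sets containing them. On sets that do not contain $\{3,4\}$, receiver 3 has load $5f_3(S)\le\tau_S$ and receiver 4 has load zero. On the remaining sets, (16) gives:

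| $S$ | $\{3,4\}$ | $\{1,3,4\}$ | $\{2,3,4\}$ | $\{1,2,3,4\}$ |
|---|---|---|---|---|
| Receiver 3: $5f_3+f_{\{1,3,4\}}+f_{\{2,3,4\}}$ | $1/2$ | $1$ | $1$ | $7/6$ |
| Receiver 4: $f_{\{3,4\}}+f_{\{1,3,4\}}+f_{\{2,3,4\}}$ | $1/2$ | $5/6$ | $5/6$ | $5/6$ |
| $\tau_S$ | $1/2$ | $1$ | $1$ | $3/2$ |

No load exceeds $\tau_S$. By (17), for each receiver, $\mathrm{cap}(\mathcal A)$ is at least the sum of $\rho_a$ over its required items attached to sets in $\mathcal A$. This sum is at least one for every family that must be checked in (13). The receiver's other items have list exponent $O(1)$.

Multiply all $\tau_S$ by $1+\eta$, for any fixed $\eta>0$. Then (13) holds for all large $P$, and all required items are recovered.

**Decoding Phase 0.** Let $i\in\{3,4\}$. In each of the $n+o(n)$ slots with $B=1$, receiver $i$ now has $Y_i[t]$ and the corresponding entries of $Q_1$ and $Q_2$. These are observations of the three streams through a known $3\times3$ Gaussian matrix. With probability tending to one, the total energy of the noise and rounding errors is $O(n)$, uniformly in $P$.

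The receiver projects each observation onto a unit vector orthogonal to the first two columns of that matrix. This removes $W_4$ and leaves the codeword of $W_3'$, multiplied by i.i.d. $\mathcal{CN}(0,1)$ gains. By (10) and the law of large numbers, a wrong codeword fits to within energy $O(n)$ with probability at most $2^{-n\log P+O(n)}$. For large enough $c_1$, receivers 3 and 4 both decode $W_3'$.

Receiver 4 then subtracts that codeword in all $2n$ slots. In each slot it has two observations of its own two streams: its output, and an entry of $Q_1$ if $B=1$ or of $Q_3$ if $B=0$. By (10), a wrong codeword fits with probability at most $2^{-4n\log P+O(n)}$. So receiver 4 decodes $W_4$.

**Achievable rates.** Codebooks meeting the power constraint are fixed as in Section V. The scheme uses $n(2+27.5(1+\eta))+O(1)$ slots and delivers $n(15,15,6,4)\log P-O(n)$ bits. Letting $n\to\infty$, then $P\to\infty$, then $\eta\to0$ gives the DoF point
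$$
\frac{(15,15,6,4)}{29.5}=\frac{(30,30,12,8)}{59}.
$$
For independent links with $p=1/2$, Theorem 3.2 gives $\mathcal D=\mathcal D^\star$, which excludes this point. ∎

## VIII. Conclusion

Under the antenna condition (2), we determined the DoF region of the Rayleigh MISO BC with intermittent feedback for any number of exchangeable links, and for up to three links with an arbitrary joint law. In these cases we also located the capacity region to within $O(\log\log P)$ bits. The answer is the region of [2], with the $k$ antennas of the $k$th enhanced receiver replaced by one plus the expected number of reports from the preceding users. With four users, a correlated feedback law can give a strictly larger region.

Several questions remain open. For $K\ge4$ independent links of unequal reliability, we have shown the outer bound to be tight at ordered points, and elsewhere only to within a factor $\pi^2/6$. For general joint laws, (8) still holds, but we have no matching scheme. We have not settled the case where (2) fails, and we do not know whether the $\log\log P$ term is necessary.
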